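\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{Submodularity of the Profit for Two Substitutable Products: A Short Proof by Counting Effective Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the inventory system of Burnetas and Kanavetas, which has two jointly replenished products, unit Poisson demands, partial two-way substitution, and nonnegative prices and holding costs. Their main theorem states that the expected profit per unit time is submodular in the order quantities, for fixed and for exponential replenishment times. We give a short proof. On every sample path, the unsold quantity of a product is the positive part of its order quantity minus an explicit customer count. This count depends on the policy only through the other order quantity and is nonincreasing in it. Submodularity follows by taking one difference. The argument covers both replenishment regimes and needs no case analysis of coupled inventory processes.
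\end{abstract}

\section{Introduction}\label{intro}

When customers may replace a missing product by another one, an extra unit of either product should be worth less if more of the other is on the shelf. Submodularity of the profit makes this intuition precise, and it shortens the search for an optimal ordering policy. Under two-way substitution a proof must deal with an apparent circularity. The demand for the first product depends on when the second runs out, and the demand for the second depends on when the first runs out.

In this paper we revisit the two-product Poisson model of \citet{bk}. They prove that, with nonnegative prices and holding costs, the expected profit per unit time is submodular when the replenishment time is fixed (their Theorem~2) or exponential (their Theorem~4). Their proof runs four systems with neighboring initial stocks on a common stream of customers. It classifies the ways in which the systems can first separate, and then follows the four states through successive phases until the stock is exhausted or the cycle ends.

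Our proof rests on the observation that the circularity plays no role. To find the sales of product 1 we only need to watch the system while product 1 is in stock, and during that time nobody switches away from it. The customers who would switch \emph{to} it can therefore be listed without knowing its order quantity. This gives a formula for the inventory level, from which submodularity can be read off.

Formulas of this shape are familiar from static substitution models, where they are part of the definition of the model. In \citet{parlar} and \citet{nr}, the effective demand of a product is its own demand plus a fixed fraction of the excess demand for its substitutes. \citet{lm} study the reallocation of excess demand among competing newsvendors, and \citet{zxs} prove submodularity of the profit for many products under proportional substitution. The notion of effective demand, and the step from its monotonicity to submodularity, come from this literature. What we add is that the dynamic two-product model has such a representation exactly, on each sample path.

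A second line of work treats substitution customer by customer. The closest result is due to \citet{mvr}. By a sample path analysis of a general model with utility-maximizing customers, they show that the sales of a product have decreasing differences in its own stock and the stocks of the other products. The theorem considered here can also be deduced from that result. We do not use it: the explicit count takes the place of the analysis of how a change in stock propagates through later purchases. Recently, \citet{su} proved that expected total sales are submodular under Markov chain choice, using four coupled systems and induction on the number of customers. They also use the fact that the order of the customers does not affect the law of the final inventory. Their result allows many products, but gives all sales the same weight.\footnote{Theorem numbers and the description of the proof of \citet{bk} refer to the arXiv version. The full texts of its journal version and of \citet{mvr} were not consulted.}

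Our contribution is thus a simpler proof of a known theorem. It is contained in Theorems~\ref{thm:count}--\ref{thm:random} and relies on no earlier result about substitution.

Section~\ref{model} sets up the model. Section~\ref{fixed} proves the formula for the inventory levels and the submodularity for a fixed replenishment time, and Section~\ref{random} treats the exponential case. Section~\ref{opt} recalls the consequence for optimization and Section~\ref{concl} discusses extensions. The appendix contains two supplements that the main proof does not use.

\section{Model description}\label{model}

A retailer starts each cycle with $Q_1$ and $Q_2$ units of two products, where $Q_1,Q_2$ are nonnegative integers. No stock is added during the cycle. Customers of types 1 and 2 arrive according to independent Poisson processes with rates $\lambda_1$ and $\lambda_2$. A customer of type $i$ buys one unit of product $i$ if it is in stock. If it is not, then with probability $p_{ij}\in[0,1]$ she asks for the other product $j$, and buys one unit if that is in stock. All other demand is lost.

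Let $D_i(t)$ be the number of type $i$ arrivals in $[0,t]$. Each customer makes at most one substitution decision, so we may draw these decisions in advance. Let $b_{ik}=1$ if the $k$th customer of type $i$ is willing to substitute, and $b_{ik}=0$ otherwise. These variables are independent of one another and of the arrivals, with $P(b_{ik}=1)=p_{ij}$. We use the same arrivals and decisions for all policies $(Q_1,Q_2)$.

Denote the inventory level of product $i$ at time $t$ by $n_i^{(Q_1,Q_2)}(t)$, or simply $n_i(t)$. Product $i$ has retail price $r_i$, purchase cost $c_i$, and holding cost $h_i$ per unit left at the end of the cycle. The profit of a cycle that ends at time $t$ is
\begin{equation}\label{profit}
\Pi(t)=\sum_{i=1}^2 (r_i-c_i)Q_i-\sum_{i=1}^2 (r_i+h_i)\,n_i(t).
\end{equation}
\citet{bk} take $r_i,h_i\ge 0$. We only need $r_i+h_i\ge0$.

The cycle length is either a constant $T>0$, or an exponential variable $\tau$ with rate $\mu$, independent of the customers. The corresponding expected profits per unit time are
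\begin{equation}\label{rates}
\pi^{(1)}(Q_1,Q_2)=\frac1T\,E\,\Pi(T),\qquad
\pi^{(2)}(Q_1,Q_2)=\mu\,E\,\Pi(\tau).
\end{equation}
Both are finite, since $0\le n_i(t)\le Q_i$.

For a function $f$ on $\mathbb Z_+^2$ write
\[
\Delta f=f(Q_1+1,Q_2+1)-f(Q_1+1,Q_2)-f(Q_1,Q_2+1)+f(Q_1,Q_2).
\]
The function is \emph{submodular} if $\Delta f\le0$ everywhere. Summing over the unit squares of a rectangle shows that this is the usual lattice property. We prove it on all of $\mathbb Z_+^2$, so the storage constraint matters only in Section~\ref{opt}.

\section{Fixed Replenishment Time}\label{fixed}

We first compute the inventory levels. Define the \emph{effective demands}
\begin{equation}\label{X}
X_1(Q_2,t)=D_1(t)+\!\!\sum_{Q_2<k\le D_2(t)}\!\! b_{2k},\qquad
X_2(Q_1,t)=D_2(t)+\!\!\sum_{Q_1<k\le D_1(t)}\!\! b_{1k},
\end{equation}
where empty sums are zero. Thus $X_1$ counts all type 1 customers, together with those type 2 customers after the first $Q_2$ who are willing to substitute. It does not involve $Q_1$. Write $x^+=\max(x,0)$.

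\begin{thm}\label{thm:count}
On every sample path, for all $(Q_1,Q_2)\in\mathbb Z_+^2$ and all times $t$ in the cycle,
\begin{equation}\label{count}
n_1(t)=\bigl(Q_1-X_1(Q_2,t)\bigr)^+,\qquad
n_2(t)=\bigl(Q_2-X_2(Q_1,t)\bigr)^+.
\end{equation}
\end{thm}

\begin{proof}
Consider a customer who arrives while product 1 is in stock. Every earlier type 1 customer obtained product 1, so product 2 has been sold only to type 2 customers. Hence, if she is the $k$th customer of type 2, she finds product 2 sold out exactly when $k>Q_2$. Whatever her type, she therefore buys product 1 if and only if she is counted in $X_1$.

So $n_1$ falls by one at each counted arrival, and at no other time, until it is zero, where it stays. This is the first formula. The second follows by exchanging the products.
\end{proof}

The main theorem now follows by taking a difference in \eqref{count}.

\begin{thm}\label{thm:fixed}
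Let $r_i+h_i\ge0$ for $i=1,2$. Then $\Delta\Pi(t)\le0$ on every sample path and for every $t$. In particular, $\pi^{(1)}$ is submodular on $\mathbb Z_+^2$.
\end{thm}

\begin{proof}
Since $X_1$ is an integer that does not depend on $Q_1$, \eqref{count} gives
\begin{equation}\label{marginal}
n_1^{(Q_1+1,Q_2)}(t)-n_1^{(Q_1,Q_2)}(t)=\mathbf 1\{X_1(Q_2,t)\le Q_1\}.
\end{equation}
Raising $Q_2$ can only remove terms from the sum defining $X_1$, so the right side is nondecreasing in $Q_2$. That is, $\Delta n_1(t)\ge0$, and by symmetry $\Delta n_2(t)\ge0$. The linear terms of \eqref{profit} vanish under $\Delta$, so
\[
\Delta\Pi(t)=-(r_1+h_1)\,\Delta n_1(t)-(r_2+h_2)\,\Delta n_2(t)\le0 .
\]
Set $t=T$ and take expectations.
\end{proof}

\section{Random Replenishment Time}\label{random}

The inequality of Theorem~\ref{thm:fixed} holds at all times on each path, so it also holds at a random time that does not depend on the policy.

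\begin{thm}\label{thm:random}
Let $r_i+h_i\ge0$ for $i=1,2$. Then $\pi^{(2)}$ is submodular on $\mathbb Z_+^2$.
\end{thm}

\begin{proof}
Using the same $\tau$ for all policies, $\Delta\pi^{(2)}=\mu\,E[\Delta\Pi(\tau)]\le0$.
\end{proof}

\section{Optimization Algorithm}\label{opt}

Let $\pi$ be either profit rate, to be maximized subject to $a_1Q_1+a_2Q_2\le C$. We take $a_1,a_2>0$ and $C\ge0$, so that the feasible set is finite and nonempty. For $0\le Q_1\le C/a_1$, let $Q_2^*(Q_1)$ be the largest feasible maximizer of $\pi(Q_1,\cdot)$. Submodularity has the following standard consequence \citep[cf.][]{topkis}, which is Lemma~1 of \citet{bk}. A proof is given in the appendix.

\begin{lem}\label{lem:mono}
If $r_i+h_i\ge0$ for $i=1,2$, then $Q_2^*(Q_1)$ is nonincreasing in $Q_1$.
\end{lem}

This justifies their algorithm, which runs through $Q_1=0,1,\dots,\lfloor C/a_1\rfloor$, searches for each $Q_2^*(Q_1)$ only up to the previous maximizer, and returns the best pair found. The profit values that it needs can be computed from Theorem~\ref{thm:count}, as shown in Appendix~\ref{app:law}.

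\section{Conclusions and Extensions}\label{concl}

With two products and unit demands, dynamic substitution reduces to the static formula \eqref{count}. In particular, once the sequence of customers of each type is given, the final inventory does not depend on how the two sequences are interleaved. No distributional assumption was used in proving $\Delta\Pi(t)\le0$. Hence, for $r_i+h_i\ge0$, the expected cycle profit is submodular under any joint law of arrivals, substitution decisions and cycle length. It is only required that this law does not depend on the policy, and that finitely many customers arrive in a cycle and are served one at a time.

For more than two products the same idea recovers the decreasing differences property of \citet{mvr} in the case of unit demands, at the cost of one standard monotone comparison. Suppose that each customer buys the first available product on her own ordered list, and leaves if there is none. Let $X_1$ be the sales of product 1 when its stock is unlimited. That system makes the same sales as the actual one while product 1 lasts, so again $n_1=(Q_1-X_1)^+$.

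Now compare two systems with unlimited product 1, where the larger has at least as much of every product as the smaller. If a customer buys $j$ in the larger system, then everything she prefers to $j$ is missing from both. In the smaller system, therefore, either she buys $j$ as well or $j$ is already sold out. The stocks thus remain ordered, and every sale of product 1 in the larger system also occurs in the smaller. So $X_1$ is nonincreasing in the other stocks, and the argument of \eqref{marginal} applies. This controls only those mixed differences of $n_1$ that involve $Q_1$. Indeed, with three products expected total sales need not be submodular \citep[see][Example~1]{su}.

\begin{thebibliography}{9}

\bibitem[Burnetas and Kanavetas(2015)]{bk}
A.~Burnetas and O.~Kanavetas.
Inventory policies for two products under Poisson demand: Interaction between demand substitution, limited storage capacity and replenishment time uncertainty.
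arXiv:1510.05289, 2015. Journal version in \emph{Naval Research Logistics}, 2018.

\bibitem[Lippman and McCardle(1997)]{lm}
S.~A. Lippman and K.~F. McCardle.
The competitive newsboy.
\emph{Operations Research}, 45(1):54--65, 1997.

\bibitem[Mahajan and van Ryzin(2001)]{mvr}
S.~Mahajan and G.~van Ryzin.
Stocking retail assortments under dynamic consumer substitution.
\emph{Operations Research}, 49(3):334--351, 2001.

\bibitem[Netessine and Rudi(2003)]{nr}
S.~Netessine and N.~Rudi.
Centralized and competitive inventory models with demand substitution.
\emph{Operations Research}, 51(2):329--335, 2003.

\bibitem[Parlar(1988)]{parlar}
M.~Parlar.
Game theoretic analysis of the substitutable product inventory problem with random demands.
\emph{Naval Research Logistics}, 35(3):397--409, 1988.

\bibitem[Sun and Udwani(2026)]{su}
S.~Sun and R.~Udwani.
Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting.
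arXiv:2611.18421, 2026.

\bibitem[Topkis(1978)]{topkis}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Operations Research}, 26(2):305--321, 1978.

\bibitem[Zhang et~al.(2021)]{zxs}
J.~Zhang, W.~Xie, and S.~C. Sarin.
Multi-product newsvendor problem with customer-driven demand substitution: A stochastic integer program perspective.
\emph{INFORMS Journal on Computing}, 2021. doi:10.1287/ijoc.2020.0966.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Distribution of the inventory levels}\label{app:law}

Let $(N_1,N_2)$ be the inventory at the end of a cycle. Let $w(d_1,d_2)$ be the probability that the cycle contains $d_1$ arrivals of type 1 and $d_2$ of type 2. For the fixed and the exponential cycle length it equals, respectively,
\[
e^{-(\lambda_1+\lambda_2)T}\,\frac{(\lambda_1T)^{d_1}(\lambda_2T)^{d_2}}{d_1!\,d_2!}
\qquad\text{and}\qquad
\binom{d_1+d_2}{d_1}\frac{\mu\,\lambda_1^{d_1}\lambda_2^{d_2}}{(\lambda_1+\lambda_2+\mu)^{d_1+d_2+1}} .
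\]
The second expression is the integral of the first against $\mu e^{-\mu T}dT$.

Take $0\le i_1<Q_1$. By Theorem~\ref{thm:count}, $N_1=Q_1-i_1$ means that $X_1=i_1$ at the end of the cycle. In that case $D_1<Q_1$, so $X_2=D_2$ and $N_2=(Q_2-D_2)^+$. Given the arrival counts, $X_1-D_1$ is binomial with parameters $(D_2-Q_2)^+$ and $p_{21}$. Therefore, with $0^0=1$,
\begin{align*}
P(N_1=Q_1-i_1,\,N_2=Q_2-i_2)&=w(i_1,i_2),\qquad 0\le i_2<Q_2,\\
P(N_1=Q_1-i_1,\,N_2=0)&=\sum_{k=0}^{i_1}\sum_{d\ge k} w(i_1-k,Q_2+d)\\
&\qquad\qquad\times\binom dk p_{21}^{k}(1-p_{21})^{d-k}.
\end{align*}
The states with $N_1=0<N_2$ are symmetric, and $(0,0)$ carries the remaining mass. Together with \eqref{profit} and \eqref{rates}, this determines both profit rates.

In the exponential case this law is also the stationary law of the inventory process, because the long-run fraction of time spent in a state $j$ is
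\[
\mu\int_0^\infty P(\tau>t)\,P\bigl((n_1(t),n_2(t))=j\bigr)\,dt=P\bigl((N_1,N_2)=j\bigr),
\]
where $n_i(t)$ is taken without replenishment. We have thus obtained, in a different form, the distributions computed in Theorems~1 and~3 of \citet{bk}.

\subsection{Proof of Lemma \ref{lem:mono} (Monotonicity of $Q_2^*$)}

Let $q=Q_2^*(Q_1)$ and $q'=Q_2^*(Q_1+1)$, and suppose that $q'>q$. Since $(Q_1+1,q')$ is feasible, so are all four policies below. Submodularity and the optimality of $q'$ give
\[
\pi(Q_1,q')-\pi(Q_1,q)\ \ge\ \pi(Q_1+1,q')-\pi(Q_1+1,q)\ \ge\ 0 .
\]
Then $q'$ is also a feasible maximizer of $\pi(Q_1,\cdot)$, which contradicts the choice of $q$ as the largest one.\ \rule{0.5em}{0.5em}

\end{document}
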